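# ON THE VALIDITY OF SILVERMAN'S TEST FOR MULTIMODALITY ON THE WHOLE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing theory for Silverman's bootstrap test requires the density $f$ to be compactly supported, or its modes to be counted in a compact interval. We develop a limit theory for the test as it was proposed, on the whole line. For piecewise monotone densities we find the tail condition that is necessary and sufficient for the critical bandwidth to converge to zero under the null hypothesis. Under regularity conditions, chiefly regular variation of $-f'/f$, we obtain Poisson-process limits for the critical bandwidth and its bootstrap distribution, for any hypothesised number of modes. A trichotomy follows. If the tails are lighter than exponential, the test is consistent, and its asymptotic level is $\alpha^{4+o(1)}$ as the nominal level $\alpha$ tends to zero. If they are exponential, it is inconsistent against each alternative at all sufficiently small levels. If they are heavier than exponential, it rejects with probability tending to one even when the null hypothesis is true. We prove the last conclusion also for a class containing Student's $t$ and Pareto densities. When Silverman's variance correction is omitted, a second transition appears at lognormal tails.

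**Key words and phrases:** Bootstrap, critical bandwidth, extreme values, heavy tails, kernel methods, mode, Poisson process, regular variation.

## 1. Introduction

Silverman (1981) proposed testing whether a density has $j$ modes by finding the least bandwidth at which a Gaussian kernel estimator has no more than $j$ modes, and judging its size by the bootstrap. The test has no tuning parameter and is generally regarded as conservative. However, the theory of Silverman (1983), Mammen, Marron and Fisher (1992) and Hall and York (2001) assumes a compact support or counts modes in a compact interval. It does not say what the original test does for normal data, or for any other distribution with unbounded support.

Hall and York (2001, Section 2.3) pointed out that sample extremes then govern the critical bandwidth, and recommended a compact interval for that reason. Since the resamples have extremes too, this leaves open whether the bootstrap compensates. In this paper we answer that question for a class containing the normal, logistic, gamma, lognormal, Student and Pareto families.

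Under the regularity conditions of Section 2.2, the answer changes at exponential tails. For lighter tails the test is consistent, and is very conservative at small levels. For exponential tails it is inconsistent at small levels. For heavier tails it rejects with probability tending to one, whatever the number of modes. In particular, Student's $t$ and the lognormal are declared multimodal at every level, and no fixed calibration factor prevents this.

The light-tailed case has a useful feature. On a compact interval, the limit of the bootstrap distribution involves $2j-2$ unknown ratios (Hall and York (2001, Section 2.4)). On the whole line these disappear. The limiting null distribution of the $p$-value is the same for every $j$ and every finite normal mixture with $j$ modes.

Izenman and Sommer (1988) and Fisher and Marron (2001) suggested ways of suppressing modes caused by outlying data. Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) calibrated an excess mass test for general $j$. Cheng and Hall (1999) and Kostyshak (2025) studied difficulties caused by shoulders and flat stretches. Geshkovski, Rigollet and Sun (2024) found the order of the expected number of modes on the whole line, for normal data and polynomially small bandwidths. That number diverges, whereas we need the bandwidths at which it stays bounded. Exponential tails are known to be a threshold for likelihood cross-validation (Schuster and Gregory (1981)) and for the topology of random point clouds (Adler, Bobrowski and Weinberger (2014)).

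Section 2 describes the test and states our conclusions about level and power. Section 3 gives the limit theorems on which they rest, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Bootstrap Test and Its Properties

### 2.1. Testing on the whole line

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a sample from a density $f$ with distribution function $F$. Put $S=1-F$ and $L=\log n$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\phi_h$ for the $N(0,h^2)$ density. We put $f_h=f*\phi_h$, and define $F_h$ and $S_h$ likewise, with $h=0$ meaning no smoothing.

Throughout, $f$ is piecewise monotone with $m<\infty$ peaks, which we call its modes. Let $m(h)$ be the number of modes of $f_h$. Gaussian convolution does not increase the number of sign changes of a function (Schoenberg (1950)), so $m(h)$ is nonincreasing, and it equals $m$ for small $h$. Put $m(0)=m$ and $m(\infty)=1$.

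To test $m=j$ against $m>j$, define
$$\hat f_h(x)=n^{-1}\sum_{i=1}^n\phi_h(x-X_i),\qquad \hat h=\inf\{h:\hat f_h\text{ has at most }j\text{ modes}\}.$$
Let $\hat h^*$ be the same statistic for $n$ independent draws from $\hat f_{\hat h}$. For $\lambda>0$ put
$$p_n(\lambda)=P(\hat h^*>\lambda\hat h\mid\mathcal X),\qquad \tilde p_n(\lambda)=p_n\{\lambda(1+\hat h^2/\hat\sigma^2)^{1/2}\},$$
where $\hat\sigma^2$ is the sample variance.

Silverman (1981) shrinks the resampling distribution to have variance $\hat\sigma^2$, so his test rejects when $\tilde p_n(1)\le\alpha$. The *uncorrected* test rejects when $p_n(1)\le\alpha$. Hall and York's calibration replaces $1$ by a constant depending on $\alpha$. Note that $\tilde p_n\le p_n$.

### 2.2. Tail conditions

The first two conditions are stated for the upper tail. They apply to the lower tail by reflection.

**(T1)** For each $\epsilon>0$, $S_\epsilon(x)/S(x)\to\infty$ as $x\to\infty$. A ratio with denominator zero is infinite.

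**(T2)** For large $x$, $f$ is positive and continuously differentiable, and $r=-f'/f$ is positive and regularly varying. Moreover, the limit
$$\theta=\lim_{x\to\infty}x\,r(x)\,\{-2\log f(x)\}^{-1/2}$$
exists in $(0,\infty]$.

**(T3)** The hazard rate $q$ and cumulative hazard $\Lambda$ of $|X_1|$ satisfy $\liminf xq(x)>0$ and $xq(x)/\Lambda(x)^{1/2}\to0$ as $x\to\infty$.

Condition (T1) holds for bounded tails, and whenever $r(x)\to\infty$. In (T2), Karamata's theorem gives $\theta=\infty$ if the index of $r$ exceeds $-1$. Lognormal tails have finite $\theta$, and (T3) describes heavier tails.

Under (T2), define $b_n$ by $nS(b_n)=1$ and put $a_n=1/r(b_n)$. When necessary, labels $+$ and $-$ distinguish the upper and lower tails. We call $f$ *regular* if, possibly after reflection, the following hold.

1. The upper tail satisfies (T2), and $a=\lim_{x\to\infty}1/r(x)$ exists in $[0,\infty]$.
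2. Either the lower tail satisfies (T2) and $a_n^-/a_n\to\kappa\in[0,1]$; or $a>0$ and the lower tail satisfies (T1), in which case we put $\kappa=0$.
3. If $a=0$, then $f$ is infinitely differentiable and $f'$ has finitely many zeros, each of finite order.

The cases $a=0$, $0<a<\infty$ and $a=\infty$ are those of tails lighter than, comparable with, and heavier than exponential.

### 2.3. Level and power

**Theorem 2.1.** *Let $j\ge1$ and $\lambda>0$.*

(a) *Let $f$ be regular with $a=0$. If $m>j$, then $p_n(\lambda)$ and $\tilde p_n(\lambda)$ converge to zero in probability. If $m\le j$, both converge in distribution to a variable $p(\lambda)$ whose law depends only on $\lambda$, $\kappa$ and $j-m$. If $m=j$ and $\lambda\le2$, then*
$$P\{p(\lambda)\le\alpha\}=\alpha^{4/\lambda^4+o(1)}\quad\text{as }\alpha\downarrow0.\tag{2.1}$$

(b) *Let $f$ be regular with $0<a<\infty$. Then, whatever the value of $m$,*
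$$\lim_{\alpha\downarrow0}\limsup_{n\to\infty}P\{\tilde p_n(\lambda)\le\alpha\}=0,$$
*and the same is true of $p_n(\lambda)$.*

(c) *Let $f$ be regular with $a=\infty$, or satisfy* (T3). *Then, whatever the value of $m$, $\tilde p_n(\lambda)\to0$ in probability.*

The variance correction is asymptotically negligible when $\hat h\to0$, but it matters in case (c). Dropping it does not repair the test.

**Theorem 2.2.** *The following hold whatever the value of $m$.*

(a) *Let $f$ be regular with $a=\theta_+=\infty$, and with $\kappa=0$ or $\theta_-=\infty$. Then $p_n(\lambda)$ has the limit law that Theorem* 2.1(a) *gives for $m=1$.*

(b) *Let $f$ be regular with $a=\infty$, $\theta_+<\infty$ and $\kappa=0$. There is $c>0$, depending only on $\theta_+$ and $j$, such that $\liminf P\{p_n(\lambda)\le\alpha\}\ge c$ for all $\alpha,\lambda>0$.*

(c) *If* (T3) *holds and $j=1$, then $p_n(\lambda)\to0$ in probability for each $\lambda>0$.*

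Thus, between exponential and lognormal tails, the uncorrected $p$-value has the same limit law under the null and alternative hypotheses. At the lognormal its limit acquires an atom at zero.

### 2.4. Calibration

In the setting of Theorem 2.1(a), with $m=j$, put
$$\lambda_\alpha=\sup[\lambda:P\{p(\lambda)\le\alpha\}\le\alpha].$$
Every $\lambda<\lambda_\alpha$ gives asymptotic level at most $\alpha$. The constant $\lambda_\alpha$ is the same for all $j$, and depends on $f$ only through $\kappa$. Since $p(\lambda)$ is nonincreasing in $\lambda$, (2.1) shows that $\lambda_\alpha\to\sqrt2$ as $\alpha\downarrow0$.

## 3. Theoretical Results

### 3.1. Consistency of $\hat h$

Our first result requires neither smoothness nor regular variation. Put $h_j=\inf\{h>0:m(h)\le j\}$.

**Theorem 3.1.** (a) *If both tails satisfy* (T1), *then $h_j<\infty$ and $\hat h\to h_j$ in probability. If also $m>j$, then $p_n(\lambda)\to0$ in probability for each $\lambda>0$.*

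(b) *If $m=j$, then $\hat h\to0$ in probability if and only if both tails satisfy* (T1).

### 3.2. Joint distribution of $\hat h$ and $\hat h^*$

The *counting function* $N(z)$ of a set of points is the number of them exceeding $z$. A locally finite set $\omega=\{\xi_1>\xi_2>\cdots\}$ is an *exponential configuration* if $e^zN(z)$ has a finite positive limit as $z\to-\infty$. Let $M(\omega,t)$ be the number of modes of
$$(\omega*\phi_t)(z)=\sum_i\phi_t(z-\xi_i).$$

Put $\kappa_+=1$ and $\kappa_-=\kappa$. For a pair $\omega=(\omega_+,\omega_-)$, and for $s\ge0$, $t>0$ and $v=(s^2+t^2)^{1/2}$, define
$$Q(s,t;\omega)=m(av)+\sum_\pm M(\omega_\pm,t/\kappa_\pm)\,I(v<\kappa_\pm\theta_\pm),\tag{3.1}$$
$$H(s;\omega)=\inf\{t>0:Q(s,t;\omega)\le j\}.$$
When $\kappa_\pm=0$ we read $\kappa_\pm\theta_\pm$ as zero and omit that term.

The first term of (3.1) counts the modes in the body of the distribution, and the others count those in the tails. The indicators arise because the kernels centred in the body, being about $n$ in number, dominate a single kernel out to about $(2L)^{1/2}$ bandwidths.

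Let $\Pi_\pm$ be independent Poisson processes with intensity $e^{-z}$, and put $R=H(0;\Pi)$. Given $\Pi$, let $\Pi^*_\pm$ be independent Poisson processes with intensities $\Pi_\pm*\phi_{R/\kappa_\pm}$, and put $R^*=H(R;\Pi^*)$.

**Theorem 3.2.** *Let $f$ be regular, and if $a=0$ assume that $m\le j$. Then $0<R<\infty$ and $R^*<\infty$ almost surely. The pair consisting of $\hat h/a_n$ and the conditional law of $\hat h^*/a_n$ given $\mathcal X$ converges in distribution to the pair consisting of $R$ and the conditional law of $R^*$ given $\Pi$.*

### 3.3. Tails heavier than lognormal

Let $Y_1>Y_2>\cdots$ be the ordered values of $|X_i|$.

**Theorem 3.3.** *Under* (T3),
$$\{1-o_p(1)\}Y_j\le(2L)^{1/2}\hat h\le\{1+o_p(1)\}Y_1.$$
*Moreover, $\hat\sigma/\hat h\to0$ in probability and $\hat h^*/\hat h=O_p(1)$. If $j=1$, then $\hat h^*/\hat h\to0$ in probability.*

## 4. Examples

*Normal mixtures.* Consider a finite normal mixture whose largest component variance is $\tau^2$. It is analytic, and $r(x)\sim x/\tau^2$ in both tails. It is therefore regular, with $\kappa=1$ and $a_n\sim\tau(2\log n)^{-1/2}$. Under the null hypothesis $\hat h$ has exact order $(\log n)^{-1/2}$, which attains the lower bound noted by Hall and York (2001). One calibration constant serves for all such mixtures.

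*Logistic, Laplace and gamma densities.* These and their finite mixtures have $0<a<\infty$. The critical bandwidth is bounded away from zero in probability even under the null hypothesis, and Theorem 2.1(b) applies.

*Weibull and lognormal densities.* A Weibull density with shape parameter below $1$ has $a=\theta=\infty$. A lognormal with log-scale variance $\tau^2$ has $a=\infty$ and $\theta=1/\tau$. Both are unimodal, and Silverman's test rejects both with probability tending to one.

*Student's $t$ and Pareto densities.* Here $xq(x)$ converges to the tail index $\nu$, so (T3) holds and $\hat h$ has exact order $n^{1/\nu}(\log n)^{-1/2}$. This corrects, by a logarithmic factor, the lower bound $n^{1/\nu}$ stated in Section 2.3 of Hall and York (2001). Condition (T3) also holds for a normal density with any fixed positive amount of Student contamination.

These conclusions are asymptotic, and convergence may be slow. In particular, (2.1) describes small levels and does not give the level at a particular value such as $0.05$.

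## 5. Technical Arguments

Below, $c$ and $C$ are positive constants that do not depend on $n$. We use the uniform convergence theorem and Potter's bounds for regularly varying functions (Bingham, Goldie and Teugels (1987, Theorems 1.5.2 and 1.5.6)). We also use the inequality $S_w\ge S_h/2$ for $w\ge h$.

### 5.1. Preliminary lemmas

Say that a set of $n$ points is *$K$-close* to a distribution function $G$ if, with $T=n(1-G)$, its counting function satisfies
$$N\le KT,\qquad|N-T|\le K(1+T^{2/3})\tag{5.1}$$
everywhere, and the same holds after reflection.

**Lemma 5.1.** (a) *For a sample from a continuous $G$, the least such $K$ is bounded in probability, uniformly in $n$ and $G$.*

(b) *If $\mathcal X$ is $K$-close to $F$, and a set $\mathcal Y$ is $K$-close to the distribution with density $\hat f_h$, then $\mathcal Y$ is $K'$-close to $F_h$, where $K'$ depends only on $K$.*

(c) *Let $\mathcal Y$ be $K$-close to $G_h$, let $\tilde f_g$ be its kernel estimator with bandwidth $g$, and put $w^2=h^2+g^2$. For $k=1,2$,*
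$$n\,|\tilde f_g^{(k)}(x)-G_w^{(k+1)}(x)|\le CKg^{-k-1}\big(1+[n\{1-G_w(x)\}]^{2/3}\big).\tag{5.2}$$

**Proof.** Part (a) is a standard ratio bound; compare Wellner (1978). The ratio $N(x)/T(x)$ is a martingale in $x$, with mean $1$ and variance at most $1/T(x)$. By Doob's inequality, the first bound in (5.1) fails with probability at most $1/K$. It implies the second where $T\le1$, if $K\ge1$. On $\{2^i\le T\le2^{i+1}\}$, the $L^2$ maximal inequality shows that the second fails with probability at most $4K^{-2}2^{-i/3}$. Sum over $i\ge0$.

For (b), convolve the inequalities for $\mathcal X$ with $\phi_h$ and use Jensen's inequality, $T^{2/3}*\phi_h\le(T*\phi_h)^{2/3}$. For (c), the left side is $|(N-T)*\phi_g^{(k+1)}(x)|$ with $T=n(1-G_h)$. Apply (5.1) and Hölder's inequality with respect to $\phi_g$. ∎

**Lemma 5.2.** *Assume* (T2). *Then $S\sim f/r$, $a_n=n^{o(1)}$ and $b_n/\{a_n(2L)^{1/2}\}\to\theta$. Also $xr(x)\ge cL^{1/2}$ for $x\ge b_n$. If $w/a_n\to v<\theta$, then for each $z$,*
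$$nS_w(b_n+a_nz)\to e^{-z+v^2/2}.\tag{5.3}$$

**Proof.** Since $\theta>0$, we have $xr(x)\to\infty$. Hence $f\{x+z/r(x)\}/f(x)\to e^{-z}$, and this ratio is at most $e^{-cz}$ for $0\le z\le xr(x)$. Also
$$S(2x)\le2xf(2x)\le2xf(x)e^{-cxr(x)}=o\{f(x)/r(x)\}.$$
Dominated convergence gives $S\sim f/r$, and so $nS(b_n+a_nz)\to e^{-z}$.

The tail $S$ decreases faster than any power, so $b_n$ and $a_n$ are $n^{o(1)}$. Therefore $-\log f(b_n)\sim L$, and the next two assertions follow from the definition of $\theta$.

The left side of (5.3) equals $E\{nS(b_n+a_nz-wZ)\}$, with $Z$ standard normal. For $\delta b_n\le y\le b_n$ we have $nS(y)\le\exp\{C(b_n-y)/a_n\}$, with $C$ depending on $\delta$. Thus arguments exceeding $\delta b_n$ give the stated limit, by dominated convergence. The rest contribute at most $n\bar\Phi[\{(1-\delta)b_n+a_nz\}/w]$, which tends to zero if $(1-\delta)\theta>v$. ∎

**Lemma 5.3.** *Under* (T2), *there are $c$ and $x_1$ such that*
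$$-w^2f_w'(x)\ge c\,\eta^2S_w(x)\quad\text{for all }w>0\text{ and }x\ge\max(x_1,2w),\tag{5.4}$$
*where $\eta=\min\{1,wr(x)\}$. Under* (T1), *for each $w_0>0$ the same holds for $w\ge w_0$, with $\eta=1$ and $x_1$ depending on $w_0$.*

**Proof.** Let $f$ be nonincreasing on $[x_0,\infty)$, where $x_0>0$. Take $x_1\ge2(x_0+1)$, so that $x-w\ge x_0+1$. Put
$$J=\int_{-\infty}^{x-w/2}\phi\Big(\frac{x-y}w\Big)f(y)\,dy,\qquad k(y)=\frac{x-y}w\,\phi\Big(\frac{x-y}w\Big),$$
so that $-w^2f_w'(x)=\int kf$. By monotonicity,
$$\tfrac12wf(x)\le\int_{x-w/2}^xf\le\int_{x-w}^{x-w/2}f\le CJ.$$
Since $\bar\Phi\le2\phi$ on $[\frac12,\infty)$, it follows that $S_w(x)\le CJ+S(x)$.

Under (T1), $S(x)=o\{S_w(x)\}$ uniformly in $w\ge w_0$. The inequality $\int kf\ge J/2-S(x)$ then gives (5.4).

Under (T2), $S(x)\le2f(x)/r(x)\le CJ/\eta$, so it suffices to prove that $\int kf\ge c\eta J$. Write
$$\int kf=\int_{-\infty}^{x_0}kf-\int_{-\infty}^{x_0}k(y)f(2x-y)\,dy+\int_{x_0}^xk(y)\{f(y)-f(2x-y)\}\,dy.$$
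The function $k$ increases on $(-\infty,x-w]$, so the second integral is at most $k(x_0)S(x)$. The third has a nonnegative integrand and is at least $k(x_0)\{f(x_0+1)-f(x)\}$. For large $x_1$ the second is therefore at most half the third.

Finally, for $x_0\le y\le x-w/2$ we have $f(2x-y)\le f(x)\le f(y)e^{-cwr(x)}$. The term in braces is then at least $c\eta f(y)$, which gives the result. ∎

As $w\to\infty$, for each $k$,
$$w^{k+1}f_w^{(k)}(wz)=E\,\phi^{(k)}(z-X_1/w)\to\phi^{(k)}(z)\quad\text{uniformly in }z.\tag{5.5}$$
With Lemma 5.3, this shows that $m(w)=1$ for large $w$ when each tail satisfies (T1) or (T2).

**Lemma 5.4.** *Let $\omega=\{\xi_1>\xi_2>\cdots\}$ be a finite set or an exponential configuration.*

(a) *If $\sum_{i\ge2}\bar\Phi\{(\xi_1-\xi_i)/t-2\}\le1/10$, then $\omega*\phi_t$ has a mode in $(\xi_1-t,\xi_1]$.*

(b) *There is an absolute constant $t_0$ with the following property. If $|N(z)-e^{-z}|\le\frac14e^{-z}+B$ for all $z$, if $t\ge t_0$, and if $\xi_1\le t^2/2-\log B$, then $\omega*\phi_t$ has no mode.*

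**Proof.** Put $G(z)=\sum\phi\{(z-\xi_i)/t\}$, which decreases beyond $\xi_1$. Since $\phi(u-1)\le\bar\Phi(u-2)$ for all $u$, in case (a) we have
$$G(\xi_1-t)\le\phi(1)+1/10<\phi(0)\le G(\xi_1).$$

For (b), let $z\le\xi_1$ and put $y=e^{t^2/2-z}$, so that $y\ge B$. Consider
$$-t^2G'(z)=\sum(z-\xi_i)\,\phi\{(z-\xi_i)/t\}.$$
The points above $z$ contribute at least $-tN(z)\ge-3ty$. For large $t$, the interval $(z-t^2-1,z-t^2]$ contains at least $\frac34e^{t^2-z}-2B\ge\frac12ye^{t^2/2}$ points, each contributing at least $ct^2e^{-t^2/2}$. The sum is therefore positive for large $t$. ∎

For an exponential configuration, $e^z(\omega*\phi_t)'(z)=-e^z(N*\phi_t'')(z)$ has a negative limit as $z\to-\infty$, locally uniformly in $t$. Its critical points therefore lie in a compact set, and $M(\omega,t)$ is finite. By Schoenberg's theorem $M(\omega,t)$ is nonincreasing. It diverges as $t\downarrow0$, since each point eventually has its own mode. It vanishes for large $t$, by Lemma 5.4(b) applied to a translate of $\omega$.

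We also need a classical fact due to Sturm; see Angenent (1988).

*The functions $f_t$ and $\omega*\phi_t$ have degenerate critical points for only countably many $t$.*

To see this, note that the derivative $u$ of either function solves the heat equation. Near a zero of spatial order $k\ge2$, in local coordinates $(x,\tau)$ with $\varrho=|x|+|\tau|^{1/2}$, we have $u=AP_k+O(\varrho^{k+1})$ and $u_x=AkP_{k-1}+O(\varrho^k)$. Here $A\ne0$, $P_0=1$ and $P_{i+1}=xP_i+i\tau P_{i-1}$. The recurrence shows that $P_k$ and $P_{k-1}$ vanish together only at the origin. By homogeneity, multiple zeros are isolated in the plane.

**Lemma 5.5.** *Let $\omega$ be a Poisson process with positive continuous intensity, and suppose that it is almost surely an exponential configuration. Fix $t>0$. Then $M(\omega,\cdot)$ is almost surely constant near $t$, and $P\{M(\omega,t)\ge j\}>0$.*

**Proof.** Condition on all points except the largest, $\xi$, whose conditional law has a density. Write $(\omega*\phi_t)'(z)=u(z)+\phi_t'(z-\xi)$. The derivative of this expression in $\xi$ vanishes only when $|z-\xi|=t$. By Sard's theorem, for almost every $\xi$ all zeros with $|z-\xi|\ne t$ are simple. A zero at $z=\xi\pm t$ occurs for only countably many $\xi$, because $u$ is analytic and not constant. Thus all critical points are almost surely nondegenerate, which proves the first assertion.

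For the second, condition on the points in $(-\infty,0]$. With positive probability there are exactly $j$ others, so far from the origin and from one another that each has its own mode. ∎

By the law of large numbers, the lemma applies to $\Pi_\pm$, and conditionally to $\Pi_\pm^*$.

### 5.2. Counting the modes

The next result is deterministic. It will be applied first to the sample and then to the resample. We consider two settings. In the first, $f$ is regular and $\ell_n=a_n$. In the second, both tails satisfy (T1), $\ell_n=1$, and we take $a=1$ and $\kappa_\pm=0$ in (3.1).

**Proposition 5.1.** *Let $h/\ell_n\to s\in[0,\infty)$. Let $\mathcal Y_n$ be a set of $n$ distinct points that is $K$-close to $F_h$, with $K$ fixed. For each tail with $s<\kappa_\pm\theta_\pm$, suppose that the counting function of $(\pm\mathcal Y_n-b_n^\pm)/a_n^\pm$ converges almost everywhere to that of an exponential configuration $\omega_\pm$.*

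*Then, for each $t>0$ outside a countable set, the kernel estimator of $\mathcal Y_n$ with bandwidth $t\ell_n$ has exactly $Q(s,t;\omega)$ modes for large $n$. Consequently the critical bandwidth of $\mathcal Y_n$, divided by $\ell_n$, converges to $H(s;\omega)$.*

**Proof.** The last assertion follows from the first, since both counts are monotone in $t$. Put
$$g=t\ell_n,\quad w^2=h^2+g^2,\quad v^2=s^2+t^2,\quad x_*=\max(x_1,2w).$$
Exclude those $t$ for which $v=\kappa_\pm\theta_\pm$. Exclude also those for which $\omega_\pm*\phi_{t/\kappa_\pm}$, or $f_{av}$ when $0<a<\infty$, has a degenerate critical point.

*Step 1: there are $m(av)$ modes in $[-x_*,x_*]$.* By (5.2),
$$|\tilde f_g^{(k)}-f_w^{(k)}|\le Cn^{-1/3}w^{-k-1},\qquad k=1,2.\tag{5.6}$$
If $a=\infty$, the claim follows from (5.5). If $0<a<\infty$, it follows because the critical points of $f_{av}$ are nondegenerate and, by Lemma 5.3, interior to the limiting interval.

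If $a=0$, then $w=n^{o(1)}\to0$, so (5.6) is smaller than any power of $w$. Away from the zeros of $f'$ there are then no critical points. Near a zero of order $k$, placed at the origin, put $\varrho=|x|+w$. Taylor expansion gives, for some $A\ne0$,
$$f_w'(x)=AE(x+wZ)^k+O(\varrho^{k+1}),\qquad f_w''(x)=AkE(x+wZ)^{k-1}+O(\varrho^k).$$
For even $i$ we have $E(x+wZ)^i\ge c\varrho^i$. Hence, in a fixed neighbourhood, $\tilde f_g'$ has no zero if $k$ is even, and $\tilde f_g''$ has no zero if $k$ is odd. Each turning point of $f$ therefore yields exactly one critical point, of the same type, and there are no others.

*Step 2: every critical point $x\ge x_*$ satisfies*
$$nS_w(x)\le C,\qquad nS(x-Dw)\ge1/(2K),\tag{5.7}$$
*for some constant $D$.* Such a point lies below the largest element of $\mathcal Y_n$, so $nS_h(x)\ge1/K$ by (5.1). Comparing (5.2) with (5.4) gives $\eta^2nS_w(x)\le C[1+\{nS_w(x)\}^{2/3}]$, and hence
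$$\eta^6\,nS_w(x)\le C.\tag{5.8}$$
Under (T1) this is the first part of (5.7).

Under (T2) we have $w\ge ca_n$, so $\eta\ge c\min\{1,r(x)/r(b_n)\}$. Suppose that $x\le b_n/2$. Potter's bounds give $\eta\ge c(x/b_n)^A$ for some $A>0$. Since $yf(y)/S(y)\to\infty$, we may take $x_1$ so large that $S(x)/S(b_n/2)\ge\{b_n/(2x)\}^{6A}$. The left side of (5.8) is then at least $cnS(b_n/2)$, which diverges. Thus $x>b_n/2$.

Next, $1/K\le nS(x/2)+n\bar\Phi\{x/(2w)\}$, which forces $x\le\max(4b_n,4wL^{1/2})$. If $x\le4b_n$, then $r(x)\ge cr(b_n)$. Otherwise $wr(x)\ge xr(x)/(4L^{1/2})\ge c$, by Lemma 5.2. In both cases $\eta\ge c$, and the first part of (5.7) follows.

For the second part, splitting the integral that defines $S_h(x)$ gives
$$S_h(x)\le S(x-Dw)+S_w(x)\sup_{u\ge D}\frac{\bar\Phi(uw/h)}{\bar\Phi(u)}.$$
Since $h/w\to s/v<1$, the supremum is uniformly small for large $D$. (It is zero if $h=0$.) This proves (5.7).

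*Step 3: a tail with $v>\kappa_\pm\theta_\pm$ has no critical points.* Under (T1), put $y=x-Dw$. Then $S_w(x)\ge\bar\Phi(2D)S_{w/2}(y)$. By (5.7), $nS_{w/2}(y)\le C$, which forces $y\to\infty$ because $w$ is bounded away from zero. But (5.7) also gives $S_{w/2}(y)\le CS(y)$, contradicting (T1).

Under (T2), (5.7) implies that $x\le b_n+D'w$ for some $D'$, and so $nS_w(b_n+D'w)\le C$. If $\kappa_\pm=0$, then $w/a_n\to\infty$ and
$$nS_w(b_n+D'w)\ge\bar\Phi(D'+1)\,nS(b_n-w)\to\infty.$$
If $\kappa_\pm>0$, then $b_n/w\sim(\kappa_\pm\theta_\pm/v)(2L)^{1/2}$ and
$$nS_w(b_n+D'w)\ge nS(0)\,\bar\Phi(b_n/w+D')\to\infty.$$
Both conclusions are contradictions.

*Step 4: a tail with $v<\kappa_\pm\theta_\pm$ has $M(\omega_\pm,t/\kappa_\pm)$ modes.* We treat the upper tail. For the lower tail, divide $s$, $t$ and $v$ by $\kappa$.

By (5.3) and (5.7), the critical points satisfy $|x-b_n|\le Ca_n$. Every such window lies beyond $x_*$ for large $n$. Let $N_n$ be the counting function of the standardised points, and $N$ its limit. Then $N_n\le KT_n$, where $T_n(z)=nS_h(b_n+a_nz)$.

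Choose $t'>t$ with $s^2+t'^2<\theta^2$. By (5.3), $T_n(z)\to e^{-z+s^2/2}$, and $\int T_n\phi_{t'}$ converges to the corresponding integral of this limit. The generalised dominated convergence theorem gives
$$\int|N_n-N|\,\phi_{t'}\to0.\tag{5.9}$$
For bounded $z$, and bandwidths $u$ near $t$, we have $|\phi_u^{(i)}(z-y)|\le C\phi_{t'}(y)$ for $i\le3$. Hence
$$na_n^{k+1}\tilde f_g^{(k)}(b_n+a_nz)\to(\omega_+*\phi_t)^{(k)}(z),\qquad k=1,2,$$
locally uniformly. The limit has finitely many critical points, all nondegenerate, so the mode counts agree for large $n$. ∎

### 5.3. Proofs of Theorems 3.1 and 3.2

The bounds on $R$ and $R^*$ follow from the properties of $M(\omega,t)$ and $m(w)$ in Section 5.1.

Since $nS(b_n+a_nz)\to e^{-z}$, the standardised extremes converge jointly to $\Pi_\pm$; see Resnick (1987, Chapter 3). The constants $K$ in Lemma 5.1(a) are tight. Given any subsequence, Skorokhod's theorem therefore provides a further subsequence, and versions of the samples, along which the extremes and the constants converge almost surely. Proposition 5.1, with $h=0$, gives $\hat h/a_n\to R$ almost surely.

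Fix an outcome for which this holds. If $R<\theta_+$, then (5.9), with $s=0$ and $R<t'<\theta_+$, shows that the expected number of resampled points above $b_n+a_nz$ satisfies
$$(N_n*\phi_{\hat h/a_n})(z)\to(N*\phi_R)(z).$$
The lower tail is similar. Thus, in each tail with $R<\kappa_\pm\theta_\pm$, the standardised resample converges in conditional law to $\Pi_\pm^*$, and the two limits are independent.

By Lemma 5.1(a) and (b), the resample is $K$-close to $F_{\hat h}$ with a tight constant $K$. A second application of Skorokhod's theorem, and of Proposition 5.1 with $h=\hat h$ and $s=R$, shows that $\hat h^*/a_n\to R^*$ in conditional law. The limit law does not depend on the subsequence, so Theorem 3.2 is proved.

Under (T1), the same argument with $\ell_n=1$ gives $\hat h\to h_j$ and $\hat h^*\to H(h_j)=0$ in probability. Here $h_j<\infty$ by the remark after (5.5), and $h_j>0$ exactly when $m>j$. This proves Theorem 3.1(a) and the sufficiency in (b).

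For necessity, suppose that $S_\epsilon(x_k)\le CS(x_k)$ for some $\epsilon>0$ and $x_k\to\infty$. Choose $t\le\epsilon/2$ with $m(t)=j$. With probability tending to one, $\hat f_t$ has at least $j$ modes in a fixed compact interval.

Take $n=\lfloor\delta/S(x_k)\rfloor$. With probability tending to $\delta e^{-\delta}$, exactly one observation exceeds $x_k$. Given this event, the sum of $\bar\Phi\{(x_k-X_i)/t-2\}$ over the other observations has mean at most $CnS_\epsilon(x_k)\le C\delta$. Here we have used $\bar\Phi(u/t-2)\le C\bar\Phi(u/\epsilon)$ for $u\ge0$.

For small $\delta$, Markov's inequality and Lemma 5.4(a) give a further mode beyond $x_k-t$, with conditional probability at least $\frac12$. Therefore $P(\hat h\ge t)$ does not tend to zero. ∎

### 5.4. Proof of Theorem 3.3

The variables $U_i=e^{-\Lambda(Y_i)}$ are uniform order statistics. If $K$ is large, then with probability arbitrarily close to one,
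$$nU_i\ge i/K\ \text{ for all }i,\qquad nU_j\le K,\qquad U_{i+1}/U_i\ge1+1/K\ \text{ for }i\le j.$$
We argue along any sequence of samples with these properties. They imply that
$$\Lambda(Y_k)-\Lambda(Y_i)\ge c\log i\quad\text{for }k\le j\text{ and }i>k.\tag{5.10}$$
Also $\Lambda(Y_1)$ and $\Lambda(Y_j)$ both equal $L+O(1)$. Since $\liminf xq(x)>0$, it follows that $Y_1\le CY_j$.

By (T3), $\Lambda(x)^{1/2}=o(\log x)$, so $Y_j/L^2\to\infty$. Hence, for some $\epsilon_n\to0$,
$$\Lambda(y)-\Lambda(x)\le\epsilon_nL^{1/2}\log(y/x)\quad\text{for }Y_j/L^2\le x\le y\le Y_1.\tag{5.11}$$
In particular, only $n^{o(1)}$ observations exceed $Y_j/L^2$ in modulus. This gives $\hat\sigma=o(Y_j/L^{1/2})$.

*Lower bound.* Put $h=(1-\delta)Y_j/(2L)^{1/2}$ and fix $k\le j$. We claim that the distances $|Y_k-Y_i|/h$, for $i\ne k$, diverge uniformly and that
$$\sum_{i\ne k}\phi(|Y_k-Y_i|/h-1)\to0.$$
Terms with $Y_i\le Y_j/L^2$ contribute at most $n\exp[-L\{1-o(1)\}/(1-\delta)^2]$. The other terms with $Y_i\le Y_j/2$ contribute at most $n^{o(1)}e^{-cL}$. For the rest, (5.10) and (5.11) give
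$$|Y_k-Y_i|/h\ge cL^{1/2}|\log(Y_k/Y_i)|\ge c\,\epsilon_n^{-1}\log\max(i,k),$$
which proves the claim.

Thus, within distance $h$ of each of the $j$ most extreme observations, $nh\hat f_h$ differs by $o(1)$ from the contribution of that observation. Each of these disjoint neighbourhoods contains a mode. The global maximum is a further mode, because $nh\hat f_h(0)\to\infty$. Hence $\hat h\ge h$.

*Upper bounds.* Let $h\ge0$, $g>0$ and $w^2=h^2+g^2$ satisfy
$$g\ge\delta w,\qquad w(2L)^{1/2}\ge(1+\delta)Y_1.$$
Let $\mathcal Y$ be $K$-close to $G_h$, where $G$ is the empirical distribution function of $\mathcal X$. We show that its estimator $\tilde f_g$ is unimodal for large $n$.

Rescale so that $w=1$. All but $n^{o(1)}$ observations lie within $CL^{-3/2}$ of zero, and all lie within $A=(2L)^{1/2}/(1+\delta)$. A critical point $x\ge0$ of $\tilde f_g$ satisfies
$$1/K\le n\{1-G_h(x)\}\le n\bar\Phi\{(x-CL^{-3/2})/h\}+n^{o(1)}\bar\Phi\{(x-A)/h\},$$
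or simply $x\le A$ if $h=0$. Since $h^2\le1-\delta^2$, this forces $x\le(1-\delta')(2L)^{1/2}$ for some $\delta'>0$.

In that range $n\phi(x)\ge cn^{\delta'}$. It follows that $G_1''(x)=\phi'(x)+o\{\phi(x)\}$ and $1-G_1(x)\le C\phi(x)$, uniformly. By (5.2), $\tilde f_g'(x)=-\{x+o(1)\}\phi(x)$. The same argument applies for $x\le0$. Hence all critical points tend to zero, where $\tilde f_g''=\phi''(0)+o(1)<0$, and there is only one.

Taking $h=0$ and $\mathcal Y=\mathcal X$ gives the upper bound for $\hat h$. Now take $h=\hat h$, let $\mathcal Y$ be the resample, and use Lemma 5.1(a). The choice $g=2Y_1/(2L)^{1/2}$ shows that $\hat h^*\le C\hat h$ with conditional probability tending to one. If $j=1$, then $\hat h(2L)^{1/2}/Y_1\to1$, so we may take $g=\lambda\hat h$ for any $\lambda>0$. ∎

### 5.5. Proofs of Theorems 2.1 and 2.2, apart from (2.1)

The assertions under (T3) follow from Theorem 3.3, so let $f$ be regular.

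The variance of $f$ is finite. For a (T2) tail this was seen in Lemma 5.2. For a (T1) tail, $e^xS(x)$ is bounded. Otherwise, at its record points, we would have $S(x-y)\le e^yS(x)$ for all $y\ge0$, and so $S_1(x)\le CS(x)$. Thus $\hat\sigma$ converges in probability to a positive constant.

If $a=0$, both tails satisfy (T1) and have $\theta=\infty$. The case $m>j$ follows from Theorem 3.1. If $m\le j$, then (3.1) depends on $f$ only through $m$ and $\kappa$, and the conditional law of $R^*$ is continuous by Lemma 5.5. Since $\hat h/\hat\sigma\to0$, both $p$-values converge in distribution to
$$p(\lambda)=P(R^*>\lambda R\mid\Pi).$$
The argument for $p_n(\lambda)$ also gives Theorem 2.2(a), because $m(\infty)=1$.

If $0<a<\infty$, then $\theta_+=\infty$ and $\hat h/\hat\sigma=O_p(1)$. By Lemma 5.5, almost surely $P(R^*>t\mid\Pi)>0$ for all $t$. The portmanteau theorem shows that $\tilde p_n(\lambda)$ is bounded away from zero in probability, which is Theorem 2.1(b).

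If $a=\infty$, then $\hat h/\hat\sigma\to\infty$ while $\hat h^*/\hat h=O_p(1)$. This gives Theorem 2.1(c).

Finally, in Theorem 2.2(b), the event $\{M(\Pi_+,\theta_+)\ge j\}$ has positive probability by Lemma 5.5. On it, (3.1) gives $R=\theta_+$ and $R^*=0$. We may take $c$ to be its probability. ∎

### 5.6. Proof of (2.1)

Put $R_\pm=\inf\{t:M(\Pi_\pm,t)=0\}$, so that $R=\max(R_+,\kappa R_-)$. Let $\pi(\omega,s)$ be the probability that $M(\omega^*,\lambda s)\ge1$, where $\omega^*$ is a Poisson process with intensity $\omega*\phi_s$. By Lemma 5.5,
$$\max\{\pi(\Pi_+,R),\pi(\Pi_-,R/\kappa)\}\le p(\lambda)\le\pi(\Pi_+,R)+\pi(\Pi_-,R/\kappa),\tag{5.12}$$
where terms in $\Pi_-$ are omitted if $\kappa=0$.

Put $\beta=\log(1/\alpha)$, and let $\alpha$ be small. For any Poisson process with counting function $N$ and continuous mean $T$, the exponential martingale inequality gives
$$P(|N-T|\le T/10+\beta^2\text{ everywhere})\ge1-2e^{-c\beta^2}.\tag{5.13}$$
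The exceptional probability is smaller than any power of $\alpha$, so we may assume that $\Pi_\pm$ both satisfy the inequality.

For either process, with points $\xi_1>\xi_2>\cdots$, put
$$T_w(x)=(N*\phi_w)(x)=\sum_i\bar\Phi\{(x-\xi_i)/w\}.$$
We have $\xi_1>-3\log\beta$ and $N(z)\le(2e^{-z}+\beta^2)I(z<\xi_1)$. Therefore
$$T_w(x)\le2e^{-x+w^2/2}+\beta^2\bar\Phi\{(x-\xi_1)/w\},\tag{5.14}$$
$$T_w(\xi_1+d)\le3\beta^3\exp\{w^2/2-d^2/(2w^2)\}\quad\text{for }d\ge0.\tag{5.15}$$
The second bound uses $\phi_w(d+u)\le e^{-d^2/(2w^2)}\phi_w(u)$ for $u\ge0$.

*Upper bound.* By (5.12), $P\{p(\lambda)\le\alpha\}\le2P\{\pi(\Pi_+,R_+)\le\alpha\}$. Write $s=R_+$, $t=\lambda s$ and $w^2=s^2+t^2$.

Suppose that $T_w(y-2t)\le1/20$. This quantity is the mean of the sum of $\bar\Phi\{(y-\zeta)/t-2\}$ over the points $\zeta$ of $\omega^*$. Hence the sum over $\zeta\le y$ is at most $1/10$ with probability at least $\frac12$. Independently, exactly one point exceeds $y$ with probability $T_s(y)e^{-T_s(y)}$, and $T_s(y)\le2T_w(y)\le1/10$. Lemma 5.4(a) gives
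$$\pi(\Pi_+,s)\ge\tfrac13T_s(y)\ge\tfrac13\bar\Phi\{(y-\xi_1)/s\}.\tag{5.16}$$

If $s\le\beta^{1/4}$, then (5.15) allows $y=\xi_1+2t+w\{w+3(\log\beta)^{1/2}\}$. In that case $(y-\xi_1)/s=O(\beta^{1/4})$, and (5.16) exceeds $\alpha$.

If $s>\beta^{1/4}$, then Lemma 5.4(b), applied at bandwidths increasing to $s$, gives
$$\xi_1\ge s^2/2-2\log\beta.\tag{5.17}$$
Now (5.14) allows $y=\xi_1+t^2/2+2t+3w(\log\beta)^{1/2}$, for which
$$(y-\xi_1)/s=\lambda^2s/2+O\{(\log\beta)^{1/2}\}.$$
By (5.16), $\pi(\Pi_+,s)\le\alpha$ forces $\lambda^4s^2/8\ge\{1-o(1)\}\beta$. By (5.17), it then forces $\xi_1\ge\{4/\lambda^4-o(1)\}\beta$. Since $P(\xi_1>u)\le e^{-u}$, the upper bound follows.

*Lower bound.* Fix $\delta>0$ and put $u=4(1+\delta)\beta/\lambda^4$. Consider the event that $\Pi_-$ has no positive point, while $\Pi_+$ has exactly one, lying in $[u,u+1]$. Its probability is at least $ce^{-u}$.

On this event Lemma 5.4(b) gives $R_-^2=O(\log\beta)$ and $R_+^2/2\le u+O(\log\beta)$. Apply (5.14) to $\Pi_+$ with its largest point removed. It shows that Lemma 5.4(a) applies when $t^2/2=u-\beta^{2/3}$. Hence $R=R_+$ and $R^2/2=u+O(\beta^{2/3})$.

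Let $(\omega,s)$ be either $(\Pi_+,R)$ or $(\Pi_-,R/\kappa)$. Then $s\ge R$ and $\xi_1\le s^2/2+O(\beta^{2/3})$. Convolving the inequality in (5.13) with $\phi_s$ gives
$$|T_s(z)-e^{-z+s^2/2}|\le e^{-z+s^2/2}/10+\beta^2.$$
Now apply (5.13) to $\omega^*$. Except with conditional probability $2e^{-c\beta^2}$, the translate $\omega^*-s^2/2$ satisfies the counting condition of Lemma 5.4(b), with $B=3\beta^2$. A mode at bandwidth $\lambda s$ then requires a point of $\omega^*$ beyond $y=(1+\lambda^2)s^2/2-\log(3\beta^2)$. By (5.14),
$$\pi(\omega,s)\le2e^{-c\beta^2}+6\beta^2e^{-\lambda^2s^2/2}+\beta^2\bar\Phi\{\lambda^2s/2-O(\beta^{1/6})\}.$$
Since $\lambda\le2$ and $s\ge R$, the right side is at most
$$\exp\{-\lambda^4R^2/8+o(\beta)\}=\alpha^{1+\delta+o(1)}.$$
By (5.12), $p(\lambda)<\alpha$ on our event. Thus $P\{p(\lambda)\le\alpha\}\ge c\,\alpha^{4(1+\delta)/\lambda^4}$ for small $\alpha$, and $\delta$ is arbitrary. ∎

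## References

Adler, R. J., Bobrowski, O. and Weinberger, S. (2014). Crackle: the homology of noise. *Discrete Comput. Geom.* **52**, 680-704.

Ameijeiras-Alonso, J., Crujeiras, R. M. and Rodríguez-Casal, A. (2019). Mode testing, critical bandwidth and excess mass. *TEST* **28**, 900-919.

Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390**, 79-96.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press, Cambridge.

Cheng, M.-Y. and Hall, P. (1999). Mode testing in difficult cases. *Ann. Statist.* **27**, 1294-1315.

Fisher, N. I. and Marron, J. S. (2001). Mode testing via the excess mass estimate. *Biometrika* **88**, 499-517.

Geshkovski, B., Rigollet, P. and Sun, Y. (2024). On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080.

Hall, P. and York, M. (2001). On the calibration of Silverman's test for multimodality. *Statist. Sinica* **11**, 515-536.

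Izenman, A. J. and Sommer, C. (1988). Philatelic mixtures and multimodal densities. *J. Amer. Statist. Assoc.* **83**, 941-953.

Kostyshak, S. (2025). Flatness-robust critical bandwidth. arXiv:2504.03594.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* **91**, 115-132.

Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes.* Springer, New York.

Schoenberg, I. J. (1950). On Pólya frequency functions, II: variation diminishing integral operators of the convolution type. *Acta Sci. Math. Szeged* **12B**, 97-106.

Schuster, E. F. and Gregory, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface* (Edited by W. F. Eddy), 295-298. Springer, New York.

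Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* **43**, 97-99.

Silverman, B. W. (1983). Some properties of a test for multimodality based on kernel density estimates. In *Probability, Statistics and Analysis* (Edited by J. F. C. Kingman and G. E. H. Reuter), 248-259. Cambridge University Press, Cambridge.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. verw. Gebiete* **45**, 73-88.
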